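\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mca}[1]{\mathcal{#1}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}

\title{The Number of False Change Points in a Staircase\\ of Linear Trend Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trend filtering reports false change points between two consecutive changes of the same sign, a pattern known as a staircase. For piecewise constant signals their number is described by a classical theorem of Sparre Andersen. In this paper, we obtain the counterpart for piecewise linear signals. In a staircase block of length $L$ whose ends have been identified, the false change points are the knots of the convex least squares fit to the noise. We prove that their number $N_L$ satisfies $\E\,z^{N_L}=L^{(3\beta(z)-1)/2+o(1)}$ for every $z>0$, where $\beta(z)$ is determined by the lowest eigenvalue of an explicit Heun operator. In particular, $\E N_L\sim c_*\log L$, where $c_*\approx0.44115$ is given by a ratio of two hypergeometric integrals. This also determines the leading constant in the statistical dimension of the cone of convex sequences, and hence in the risk of convex regression at an affine signal, for which the known upper bound had the constant $8$. The proof rests on an exact formula for the joint law of all the knots in continuous time.
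\end{abstract}

\section{Introduction}

Penalizing the $\ell_1$ norm of differences is a standard way to look for change points. First differences give the fused lasso, which Harchaoui and L\'evy-Leduc (2010) studied for this purpose. Higher order differences give trend filtering; see Steidl et al.\ (2006), Kim et al.\ (2009) and Tibshirani (2014). We work with the model
\begin{equation}
y_i=f_i+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\mbf f$ is piecewise linear and the errors are independent $N(0,\sigma^2)$ variables. Linear trend filtering is the estimator
\begin{equation}\label{eq:tf}
\widehat{\mbf f}=\arg\min_{\boldsymbol\theta}\ \tfrac12\|\mbf y-\boldsymbol\theta\|^2+\lambda\|\mbf D_n\boldsymbol\theta\|_1 ,
\end{equation}
where $\mbf D_n$ is the second difference matrix. Its estimated change points, or knots, are the nonzero coordinates of $\mbf D_n\widehat{\mbf f}$.

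A basic obstacle to this approach is the \emph{staircase}, a block lying between two changes of the same sign. Rojas and Wahlberg (2014) showed that the fused lasso places false change points in such a block, and Rojas and Wahlberg (2015) described the same effect for \eqref{eq:tf}. Mehrizi and Chenouri (2020) represented the dual variables in each block by a Gaussian bridge. They observed that a staircase block is free of false change points only when its bridge keeps one sign, and they modified their PRUTF algorithm accordingly. These papers show that the error occurs, but not how large it is.

For piecewise constant signals its size follows from Sparre Andersen (1954). The false change points in a block of length $L$ are the jumps of the isotonic regression of the noise. Their number has generating function $\prod_{j=2}^L\{1+(z-1)/j\}$, which is of order $L^{z-1}$, and its mean is $\log L+O(1)$. The argument permutes the observations, and it has no analogue for second differences.

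For piecewise linear signals, isotonic regression is replaced by convex regression. The expected number of knots, plus two, is then the statistical dimension of the cone of convex sequences in the sense of Amelunxen et al.\ (2014). It is also the risk of convex regression at an affine signal, and the law of the number of knots supplies the weights in the test of linearity against convexity (Meyer, 2003). Guntuboyina and Sen (2015) bounded this dimension by a multiple of $(\log L)^{5/4}$, and Bellec (2018) bounded it by $8\log(eL)$. Chen and Wellner (2016) characterized the limit of the estimator by an implicit envelope of the type introduced by Groeneboom et al.\ (2001). The probability of no knot is a persistence probability of an integrated random walk bridge. Its order $L^{-1/2}$ was conjectured by Caravenna and Deuschel (2008) and proved for lattice walks by Aurzada et al.\ (2014) and Denisov and Wachtel (2015). To our knowledge, neither the leading constant of the mean nor the growth of the generating function was known.

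Our contributions are the following.
\begin{itemize}
\item We find the exponent of $\E\,z^{N_L}$ for every $z>0$, where $N_L$ is the number of false change points. This gives a law of large numbers and the large deviations of $N_L$.
\item We evaluate the limit of $\E N_L/\log L$ explicitly. It is the sharp constant for the statistical dimension of the convex cone and for the risk of convex regression at an affine signal.
\item We derive the joint density of the locations and sizes of all the knots in continuous time, and we reduce the associated transfer operator to a second order differential equation.
\end{itemize}

Section~\ref{sec:not} relates a staircase block to convex regression, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:law} gives the law of the knots, and Section~\ref{sec:heun} solves the transfer problem. Section~\ref{sec:disc} discusses what remains open. Proofs are collected in the Appendix.

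\section{Notations and Fundamental Concepts}\label{sec:not}

\subsection{Notations}

The $(L-2)\times L$ matrix $\mbf D_L$ is defined by $[\mbf D_L\boldsymbol\theta]_i=\theta_i-2\theta_{i+1}+\theta_{i+2}$. We write $\mca C_L=\{\boldsymbol\theta:\mbf D_L\boldsymbol\theta\ge0\}$ for the convex cone and $\Pi_L$ for the projection onto it. For $\mbf g\sim N(0,\mbf I_L)$, put
\[
N_L=\#\{i:[\mbf D_L\Pi_L\mbf g]_i>0\}.
\]
The letter $C$ denotes a finite positive constant that may change from line to line.

Let $X$ be a centred continuous Gaussian process with covariance $K$ on a compact set $I$. We define
\begin{equation}\label{eq:S}
S(I)=\max_{\mu\ge0}\Big\{2\int X\,d\mu-\|\mu\|_K^2\Big\},\qquad \|\mu\|_K^2=\iint K\,d\mu\,d\mu ,
\end{equation}
where $\mu$ ranges over finite measures on $I$. In all our cases the maximizer $\widehat\mu$ exists and is unique. It is characterized by $X\le K\widehat\mu$ with equality on its support, so that $S(I)=\int X\,d\widehat\mu=\|\widehat\mu\|_K^2$. Multiplying $X$ by a positive deterministic function changes neither $S(I)$ nor the support.

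Suppose that $I$ is finite and $K$ is nonsingular, and let $A\subset I$. The support equals $A$ when $\mbf b=K_A^{-1}X_A>0$ and $X-\E(X\mid X_A)\le0$. These two events are independent. Hence
\begin{equation}\label{eq:face}
\Pr(\text{support}=A,\ \text{masses}\in d\mbf b)=\gamma(A)\,\det K_A\; e^{-\mbf b^TK_A\mbf b/2}\,d\mbf b ,
\end{equation}
where $\gamma(A)$ is the density of $X_A$ at zero multiplied by $\Pr(X\ge0\text{ on }I\mid X_A=0)$. Rescaling $\mbf b$ gives the familiar chi-bar-square identity (see McCoy and Tropp, 2014)
\begin{equation}\label{eq:steiner}
\E\,e^{\eta S(I)}=\E\,z^{\#\text{support}},\qquad z=(1-2\eta)^{-1/2},\quad \eta<1/2 .
\end{equation}
Throughout, $z$ and $\eta$ are related in this way.

\subsection{The Dual Problem in a Staircase Block}

The dual of \eqref{eq:tf} minimizes $\|\mbf y-\mbf D_n^T\mbf u\|^2$ subject to $\|\mbf u\|_\infty\le\lambda$, and $\widehat{\mbf f}=\mbf y-\mbf D_n^T\widehat{\mbf u}$. Let $\mbf f$ be affine on an interior block $B=\{p+1,\ldots,p+L\}$. Four rows of $\mbf D_n$ straddle its ends. We call $B$ an \emph{identified staircase block} if
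\begin{equation}\label{eq:ident}
\widehat u_{p-1}=\widehat u_p=\widehat u_{p+L-1}=\widehat u_{p+L}=\lambda .
\end{equation}
The case of $-\lambda$ is symmetric. Mehrizi and Chenouri (2020) impose \eqref{eq:ident} through their augmented boundary set. It also holds for the unrestricted solution whenever the four corresponding entries of $\mbf D_n\mbf f$ exceed $4\|\widehat{\mbf f}-\mbf f\|_\infty$. This covers two sufficiently strong convex kinks that fall between sampling points.

\begin{proposition}\label{prop:block}
Let $\widehat{\mbf u}$ solve the dual problem, either as it stands or with \eqref{eq:ident} imposed. Suppose that $\lambda/(\sigma L^{3/2}\sqrt{\log L})\to\infty$. Then, outside an event whose probability tends to zero, \eqref{eq:ident} implies $\widehat{\mbf f}_B=\mbf f_B+\Pi_L\eps_B$.
\end{proposition}
A proof is given in Appendix~\ref{app:block}. The number of false change points in the block is therefore asymptotically a copy of $N_L$, which involves neither $\lambda$ nor $\sigma$.

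\section{The Number of False Change Points}\label{sec:main}

For $\beta>0$, let $\omega_\beta(x)=(x\sqrt{1-x^2})^{\beta+1/3}$ and define
\begin{equation}\label{eq:nu}
\nu(\beta)=\inf_{r\in C^1[0,1]}
\frac{\int_0^1\big\{x(1-x^2)\,r'(x)^2+\beta(\beta+\frac83)\,x\,r(x)^2\big\}\,\omega_\beta(x)\,dx}{\int_0^1r(x)^2\,\omega_\beta(x)\,dx}.
\end{equation}
This is the lowest eigenvalue $\nu$ of the Heun equation
\begin{equation}\label{eq:heun}
x(1-x^2)\,r''+\big\{\beta+\tfrac43-(2\beta+\tfrac{11}3)x^2\big\}\,r'+\big\{\nu-\beta(\beta+\tfrac83)x\big\}\,r=0
\end{equation}
on $[0,1]$. We can now state our main theorem.

\begin{theorem}\label{thm:main}
The function $\nu$ is a differentiable increasing bijection of $(0,\infty)$, and $\nu(1/3)=5/9$.
\begin{enumerate}[label=(\alph*)]
\item {\bf Generating function:} For $z>0$, let $\beta(z)$ solve $\nu(\beta)=5z/9$. Then
\[
\lim_{L\to\infty}\frac{\log\E\,z^{N_L}}{\log L}=\frac{3\beta(z)-1}{2}.
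\]
\item {\bf Typical number:} Both $\E N_L/\log L$ and, in probability, $N_L/\log L$ converge to
\[
c_*=\frac5{10+2\vartheta},\qquad
\vartheta=\frac{\int_0^1x^{2/3}(1-x)^{1/3}(1+x)^{-4/3}\,dx}{\int_0^1x^{2/3}(1-x)^{1/3}(1+x)^{-1/3}\,dx}.
\]
\end{enumerate}
\end{theorem}
A proof is given in Appendix~\ref{app:main}. Since $\E\|\Pi_L\mbf g\|^2=2+\E N_L$, we obtain the following consequence.

\begin{corollary}
The statistical dimension of $\mca C_n$ is $(c_*+o(1))\log n$. If $\mbf f$ is affine, the convex least squares estimator satisfies
\[
\frac1n\,\E\|\Pi_n\mbf y-\mbf f\|^2=(c_*+o(1))\,\frac{\sigma^2\log n}{n}.
\]
\end{corollary}

\begin{remark}
Euler's integral and Pfaff's transformation give
\[
\vartheta=\frac12+\frac32\,\frac{\sum_jja_j}{\sum_ja_j},\qquad a_j=\frac{(1/3)_j(4/3)_j}{(3)_j\,j!\,2^j}.
\]
Thus $\vartheta\approx0.66704$ and $c_*\approx0.44115$. A long linear staircase produces fewer than half as many false change points as a constant staircase of the same length.
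\end{remark}

\begin{remark}
By the G\"artner--Ellis theorem, $N_L/\log L$ satisfies a large deviation principle with speed $\log L$ and rate function $a\mapsto\sup_{z>0}\{a\log z-(3\beta(z)-1)/2\}$. As $z\downarrow0$, the exponent in part (a) tends to $-1/2$. This agrees with the persistence exponent recalled in the Introduction.
\end{remark}

\section{The Gaussian Bridge and the Law of the Knots}\label{sec:law}

Consider the discrete Gaussian bridge $X^L=(\mbf D_L\mbf D_L^T)^{-1}\mbf D_L\mbf g$, whose covariance is $K^L=(\mbf D_L\mbf D_L^T)^{-1}$. The vectors of $\mca C_L$ orthogonal to the affine vectors are $\boldsymbol\theta=\mbf D_L^TK^L\mu$ with $\mu\ge0$, and $\mbf D_L\boldsymbol\theta=\mu$. So $N_L$ is the size of the support in problem \eqref{eq:S} for $X^L$.

The continuous analogue is integrated Brownian motion,
\[
X(t)=\int_0^\infty(t-x)_+\,dW(x),\qquad K(t,t')=\int_0^\infty(t-x)_+(t'-x)_+\,dx .
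\]
Here $\|\mu\|_K$ is the $L^2(0,\infty)$ norm of the convex function $f_\mu(x)=\int(t-x)_+\,d\mu(t)$. We write $S_T$ for the value of \eqref{eq:S} on $I=[1,T]$. The next theorem says that each half of the block behaves like this problem with $T=L$.

\begin{theorem}\label{thm:local}
For every $\eta<1/2$, the limit $\Lambda(\eta)=\lim_{T\to\infty}\log\E\,e^{\eta S_T}/\log T$ exists and is finite. Moreover, $\log\E\,z^{N_L}/\log L\to2\Lambda(\eta)$.
\end{theorem}
A proof is given in Appendix~\ref{app:local}.

For $0=t_0<t_1<\cdots<t_k$ and $\mbf b\in(0,\infty)^k$, let $\ell_j=t_j-t_{j-1}$, let $K_{\mbf t}=[K(t_i,t_j)]_{i,j=1}^k$, and put
\begin{equation}\label{eq:Q}
Q_k(\mbf t,\mbf b)=(2\pi)^{-k/2}\,\det K_{\mbf t}\ e^{-\mbf b^TK_{\mbf t}\mbf b/2}\ \prod_{j=1}^k\ell_j^{-5/2}.
\end{equation}
The measure $Q_k\,d\mbf t\,d\mbf b$ is invariant under $(\mbf t,\mbf b)\mapsto(c\,\mbf t,c^{-3/2}\mbf b)$.

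\begin{theorem}\label{thm:law}
On $[1,T]$, the maximizer is almost surely a finite sum $\widehat\mu=\sum_{j=1}^{N(T)}b_j\delta_{t_j}$, and $\E\,z^{N(T)}=\E\,e^{\eta S_T}$. The following statements hold with constants independent of $k$ and $T$.
\begin{enumerate}[label=(\alph*)]
\item {\bf Interior knots:} On the event $\{N(T)=k,\ 1<t_1,\ t_k<T\}$, where $k\ge1$, the pair $(\mbf t,\mbf b)$ has density
\begin{equation}\label{eq:law}
C_0\,(1-1/t_1)^{-1/4}\,(T-t_k)^{-1/4}\,Q_k(\mbf t,\mbf b).
\end{equation}
\item {\bf Knots at the ends:} Suppose that some knot lies in $(1,T)$, and that $t_1=1$, or $t_k=T$, or both. Then the remaining coordinates have a density bounded by a constant multiple of \eqref{eq:law}, with $(1-1/t_1)^{-1/4}$ replaced by $1$ when $t_1=1$, and $(T-t_k)^{-1/4}$ replaced by $T^{3/4}$ when $t_k=T$.
\item {\bf No interior knot:} The probability that no knot lies in $(1,T)$ is at most $CT^{-1/4}$.
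\end{enumerate}
\end{theorem}
A proof is given in Appendix~\ref{app:law}.

The product in \eqref{eq:Q} arises because the dual process and its derivative both vanish at a knot, so that the process starts afresh there. The other two factors couple all the knots, and they are the subject of the next section.

\section{Solution of the Transfer Problem}\label{sec:heun}

The Mellin transform of \eqref{eq:law} in $T$ leads to the integrals
\begin{equation}\label{eq:J}
J_k(s)=\int_{t_1\ge1}t_k^{-s}\,Q_k(\mbf t,\mbf b)\,d\mbf t\,d\mbf b,\qquad s>0 .
\end{equation}

\begin{theorem}\label{thm:heun}
For every $s>0$, each $J_k(s)$ is finite and $\rho(s)=\lim_kJ_k(s)^{1/k}$ exists in $(0,\infty)$. With
\[
\beta=\frac{4s}3\qquad\text{and}\qquad\nu=\frac5{9\rho(s)},
\]
equation \eqref{eq:heun} has a nonzero solution that is analytic on $[0,1]$.
\end{theorem}
A proof is given in Appendix~\ref{app:heun}. The determinant in \eqref{eq:Q} is an entry of a product of $2\times2$ matrices, and $\rho(s)$ is the leading eigenvalue of a pair of fractional integral equations. The leading eigenfunction satisfies one further linear relation, which reduces the pair to a three-term recurrence.

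\begin{remark}
The constants admit two separate checks. First, total probability one forces $\rho(1/4)=1$, and $r(x)=(1+x)^{-1/3}$ does solve \eqref{eq:heun} with $\beta=1/3$ and $\nu=5/9$. Second, widely separated knots each receive the weight $dt/(2\sqrt3\,t)$ from \eqref{eq:Q}, which suggests $\rho(s)\sim1/(2\sqrt3\,s)$ as $s\downarrow0$. First order perturbation of \eqref{eq:nu} around $r=1$ gives $\nu\sim5\sqrt3\,\beta/6$, which is the same relation.
\end{remark}

\section{Discussion}\label{sec:disc}

We have determined how many false change points linear trend filtering creates in an identified staircase block, and how unlikely each other multiple of $\log L$ is. The same calculation gives the sharp risk constant of convex regression at an affine signal.

Several questions are not settled here. Our results are for Gaussian errors and give only the leading term in $\log L$, so they do not calibrate a test in short blocks. Proposition~\ref{prop:block} does not cover kinks that are too weak for \eqref{eq:ident} to hold. For polynomials of degree two or more, the dual process retains a random second derivative at a knot, and the argument leading to \eqref{eq:Q} no longer applies.

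\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{prop:block}}\label{app:block}

Put $v_i=\lambda-\widehat u_{p+i}$ for $1\le i\le L-2$. Second differences annihilate constants, so \eqref{eq:ident} gives $\widehat{\mbf f}_B=\mbf y_B+\mbf D_L^T\mbf v$. The vector $\mbf v$ affects no fitted value outside $B$. It therefore minimizes $\|\mbf y_B+\mbf D_L^T\mbf v\|$ over $0\le\mbf v\le2\lambda$.

Without the upper constraint, this is the dual of convex regression. Its solution $\mbf v^\circ$ satisfies $\mbf y_B+\mbf D_L^T\mbf v^\circ=\Pi_L\mbf y_B=\mbf f_B+\Pi_L\eps_B$. Let $\mbf h_i$ have entries $(i+1-j)_+$, $1\le j\le L$, so that $\mbf D_L\mbf h_i$ is the $i$-th unit vector and $\|\mbf h_i\|\le L^{3/2}$. Then $v_i^\circ=\langle\mbf h_i,\Pi_L\eps_B-\eps_B\rangle$. A union bound and the inequality $\E\|\Pi_L\mbf g\|^2\le8\log(eL)$ of Bellec (2018) give $\max_iv_i^\circ=O_P(\sigma L^{3/2}\sqrt{\log L})$. Hence $\mbf v=\mbf v^\circ$ outside an event of vanishing probability.

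\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

We have $X_i^L=\langle(\mbf I-\mbf P)\mbf h_i,\mbf g\rangle$, where $\mbf P$ projects onto the affine vectors. Place the index $i$ at the point $x_i=\log\{i/(L-1-i)\}$. These points span an interval of length $2\log(L-2)$. We begin with three facts.

\begin{enumerate}[label=(\roman*)]
\item \emph{The entries of $K^L$ are nonnegative.} Extend a column by zeros to $\mathbb Z$. Its fourth difference is supported on five points, and so has at most four sign changes. Differencing a nonzero finitely supported sequence adds at least one sign change. The column therefore has none, and its diagonal entry is positive. It follows from \eqref{eq:S} that $S$ is subadditive in the index set. The same is true for $X$.

\item \emph{A linear combination of $(X^L_i)_{i\le p}$ and one of $(X^L_i)_{i\ge q}$, where $p<q$, have correlation at most $Ce^{-(x_q-x_p)/4}$.} Write them as $\langle(\mbf I-\mbf P)\mbf a,\mbf g\rangle$ and $\langle\mbf a',\mbf g\rangle$. Here $\mbf a$ is supported on $[1,p]$, while $\mbf P\mbf a'=0$ and $\mbf a'$ is affine on $[1,q]$. The covariance is $\langle\mbf a,\mbf a'\rangle\le C(p/q)^{1/2}\|\mbf a\|\|\mbf a'\|$. If $p\le L/2$, then $\|\mbf a\|\le C\|(\mbf I-\mbf P)\mbf a\|$, because $(\mbf I-\mbf P)\mbf a=-\mbf P\mbf a$ on the right half. So the correlation is at most $C(p/q)^{1/2}$, a bound that is trivial when $p>L/2$. Now take the geometric mean of this bound and its mirror image.

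\item \emph{On a window of fixed length $M$ whose distance from both ends tends to infinity, $\E e^{\eta S}\to\E e^{\eta S_T}$ with $T=e^M$.} By Riemann sum approximation, the correlations on the window approach those of $X$ conditioned on $X(1)=X'(1)=0$. This process has covariance $t^2(1-t')^2(3t'-t-2tt')/6$ for $t\le t'$, and so has the law of $(1-t)^3X(t/(1-t))$. In the variable $x$, the standardized limit is thus the stationary process $\sqrt3\,e^{-3x/2}X(e^x)$. The standardized increments have variance at most $C|x_i-x_j|^2$, which gives tightness. The limiting covariance is bounded below on the window. Hence $S$ is continuous under uniform convergence of the path and the covariance, and $\E S$ is bounded. Finally, $\sqrt S$ is a $1$-Lipschitz function of the noise, so Gaussian concentration gives
\begin{equation}\label{eq:mgf}
\eta\,\E S\le\log\E e^{\eta S}\le C_\eta(1+\E S),\qquad\eta<1/2 .
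\end{equation}
This supplies the required uniform integrability.
\end{enumerate}

Let $\Lambda_M(\eta)=M^{-1}\log\E\exp(\eta S_{e^M})$ for $M\ge1$. By subadditivity and \eqref{eq:mgf}, these convex functions are uniformly bounded, and hence uniformly Lipschitz, on compact subsets of $(-\infty,1/2)$.

Take $M$ large, $m=\lceil\sqrt M\rceil$ and $g=M/(m-1)$. Cut the $x$-axis into cells of length $g$. For $o=1,\ldots,m$, delete the cells whose number is $o$ modulo $m$. This leaves windows of length $M$. Let $U_o$ be the sum of the values $S_j$ of \eqref{eq:S} on these windows. By (ii), their joint covariance matrix is at most $1+\delta$ times its block diagonal part, where $\delta=Ce^{-g/4}$. We claim that the value $S$ on the whole index set satisfies
\begin{equation}\label{eq:sand}
\frac{U_o}{1+\delta}\le S\le\frac m{m-1}\max_{o'}U_{o'} .
\end{equation}
For the left side, insert in \eqref{eq:S} the sum of the maximizers on the windows, divided by $1+\delta$. For the right side, let $\mu_o$ be the restriction of $\widehat\mu$ to the deleted cells. By (i), $\sum_o\|\mu_o\|_K^2\le S$, so $\|\mu_o\|_K^2\le S/m$ for some $o$. The objective at $\widehat\mu-\mu_o$ equals $S-\|\mu_o\|_K^2$, and it is at most $U_o$.

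We use two published inequalities. A Gaussian vector with nonnegative covariances is associated (Pitt, 1982). If the covariance of a Gaussian vector is at most $1+\delta$ times its block diagonal part, then $\E\prod_jF_j\le\prod_j(\E F_j^{1+\delta})^{1/(1+\delta)}$ for nonnegative functions $F_j$ of the blocks (Chen et al., 2015). Each $S_j$ is increasing in $X^L$, so
\begin{equation}\label{eq:dec}
\prod_j\E e^{\eta S_j}\le\E e^{\eta U_o}\le\prod_j\big(\E e^{(1+\delta)\eta S_j}\big)^{1/(1+\delta)} .
\end{equation}
The windows near the ends contain boundedly many indices. Thus (iii) gives
\[
\frac1{2\log L}\sum_j\log\E e^{\eta S_j}\longrightarrow(1-1/m)\,\Lambda_M(\eta).
\]
For $\eta>0$, \eqref{eq:sand} and \eqref{eq:dec} bound $\E e^{\eta S}$ on both sides, once the maximum over $o'$ of the exponentials is bounded by their sum. For $\eta<0$ they give the upper bound. The lower bound then follows from subadditivity and association applied to adjacent windows of length $M$.

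In each case, all limit points of $\log\E e^{\eta S}/(2\log L)$ lie within $\epsilon_M$ of $\Lambda_M(\eta)$, where $\epsilon_M\to0$ as $M\to\infty$. Both quantities therefore converge to the same limit, and \eqref{eq:steiner} completes the proof.

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

{\bf Step 1: Knots do not collide.} Let $G$ run through the increasing dyadic grids of $[1,T]$, and let $N_G$ be the size of the support in \eqref{eq:S} on $G$. Then $S(G)\uparrow S_T$, and the maximizers converge weakly to $\widehat\mu$. By \eqref{eq:steiner}, $\E N_G=\E S(G)\to\E S_T$. Hence $N(T)\le\liminf N_G<\infty$ almost surely. We show that
\begin{equation}\label{eq:stein}
\E S_T\le\E N(T)
\end{equation}
by a divergence calculation in the manner of Meyer and Woodroofe (2000).

Expand the white noise on $[0,T]$ in an orthonormal basis of smooth functions $e_i$, with coefficients $g_i$, and write $\widehat f=f_{\widehat\mu}$. The optimality conditions show that $\widehat f$ is Lipschitz in $g_i$, with $\|\partial_i\widehat f\|^2\le\langle e_i,\partial_i\widehat f\rangle$. The series for $X$ converges in mean square for the supremum norm, and the mass of $\widehat\mu$ is at most $C\sqrt{S_T}$. Gaussian integration by parts therefore gives
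\[
\E S_T=\E\int X\,d\widehat\mu=\sum_i\E\langle e_i,\partial_i\widehat f\rangle .
\]
At an interior knot, the $C^2$ function $K\widehat\mu$ touches $X$ from above. So the knot belongs to
\[
\mca E=\Big\{t:\ \limsup_{d\downarrow0}\ d^{-2}\big(X(t+d)+X(t-d)-2X(t)\big)<\infty\Big\}.
\]
This set does not depend on $g_i$. By scaling, the zero-one law and Fubini's theorem, it almost surely has Lebesgue measure zero.

Now vary $g_i$ alone. Consider the values for which each of some fixed disjoint closed rational intervals contains exactly one knot, and there are no other knots. On this set, $b_j$ and $b_jt_j$ are bounded linear functionals of $\widehat f$, because $\widehat f''=\widehat\mu$. Thus $t_j$ agrees there with a locally Lipschitz function of $g_i$. Such a function has derivative zero almost everywhere on the preimage of the null set $\mca E\cup\{1,T\}$. Countably many choices of intervals cover all cases. So, almost surely, $\partial_i\widehat f$ lies in the span $\mca V$ of the functions $(t_j-\cdot)_+$. It follows that $\langle e_i,\partial_i\widehat f\rangle\le\|P_{\mca V}e_i\|^2$, where $P_{\mca V}$ is the projection onto $\mca V$. Summing over $i$ proves \eqref{eq:stein}.

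Consequently $\E|N_G-N(T)|\to0$. The number, locations and sizes of the knots therefore converge in probability. Since $\E z^{N_G}$ is bounded in $G$ for every $z$, identity \eqref{eq:steiner} passes to the limit.

\medskip\noindent
{\bf Step 2: Splitting at a minimum.} Let $Z=(X,X')$, and write $w=(x,v)$ and $w^*=(x,-v)$. In this step, $Z_0$ is distributed according to Lebesgue measure. Let $m$ be the minimum of $X$ on $[0,c]$ and $\tau$ its almost surely unique location. We claim that there are functions $h_t\ge0$, vanishing for $x\le0$, such that on $\{0<\tau<c\}$,
\begin{equation}\label{eq:split}
\big(\tau,\,m,\,Z_0-(m,0),\,Z_c-(m,0)\big)\quad\text{has density}\quad h_\tau(w^*)\,h_{c-\tau}(w')
\end{equation}
at $(\tau,m,w,w')$. Moreover, for almost all $t$ and $t'$,
\begin{equation}\label{eq:pair}
\int h_t(w)\,dw=Ct^{-1/4},\qquad\int h_t(w^*)\,h_{t'}(w)\,dw=(2\pi)^{-1/2}(t+t')^{-5/2}.
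\end{equation}
The argument is the one used for L\'evy processes; see Chaumont (2013). Majumdar et al.\ (2010) use a splitting of this kind for the present process.

The reflected process $Y_t=(X(t)-\min_{[0,t]}X,\,X'(t))$ is strong Markov. Started at $(0,0)$, it returns there with positive probability, so by scaling and the zero-one law this point is regular for itself. Under the excursion measure from $(0,0)$, let $h_t$ be the density of $Y_t$ on the event that the first coordinate is positive on $(0,t]$. This is an entrance law, of finite mass, for the transition density $p_t^+$ of $Z$ killed when $X$ reaches zero.

An interior $\tau$ is exactly the starting time of an excursion whose first coordinate stays positive until time $c$. By the compensation formula and translation invariance, the variables in \eqref{eq:split} have distribution $U(d\tau,dw)\,dm\,h_{c-\tau}(w')\,dw'$, where $U$ does not depend on $c$. The process $(Z^*_{c-t})$ has the same distribution as $(Z_t)$. Integrating over $c$, we find that $U(dt,dw)\,h_{t'}(w')\,dt'\,dw'$ is invariant under $(t,w,t',w')\mapsto(t',w'^*,t,w^*)$. Hence $U(dt,dw)$ is a multiple of $h_t(w^*)\,dt\,dw$, and rescaling $h$ gives \eqref{eq:split}.

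Brownian scaling in \eqref{eq:split} gives $h_{at}(a^{3/2}x,a^{1/2}v)=a^{-9/4}h_t(x,v)$, and hence the first identity in \eqref{eq:pair}. For the second, integrate over $w$ the unnormalized bridge of $Z$ from $w$ to $w$ in time $c$. This measure on loops is invariant under cyclic time shifts and under translations of $x$. Its mass per unit of $x$ is $c^{-1}(2\pi c)^{-1/2}$. So $(\tau,m)$ has the constant density $(2\pi)^{-1/2}c^{-5/2}$. On the other hand, cutting the loop at $0$ and at a time $c'\in(\tau,c)$ shows that this density equals
\[
\iint h_\tau(w^*)\,h_{c'-\tau}(w')\,p^+_{c-c'}(w',w)\,dw'\,dw=\int h_\tau(w^*)\,h_{c-\tau}(w)\,dw .
\]

\medskip\noindent
{\bf Step 3: The limit of $\gamma(A)$.} Fix $1=c_0<\cdots<c_k=T$ and continuous functions $F_j$, with values in $[0,1]$ and compact support in $(c_{j-1},c_j)$. Given $Z_{c_0},\ldots,Z_{c_k}$, the pieces of $X$ are independent bridges. Therefore
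\begin{equation}\label{eq:sum}
\sum_{t_1,\ldots,t_k\in G}\gamma(\{t_1,\ldots,t_k\})\prod_jF_j(t_j)=\E\prod_j\pi_{G,j}(0),
\end{equation}
where $\pi_{G,j}(m)$ is the conditional density of the minimum of the $j$-th bridge over the grid, weighted by $F_j$ at its location.

Consider one bridge and drop the index $j$. Choose a smooth $\chi$, with values in $[0,1]$ and compact support in the interval, equal to one on the support of $F$. Write the bridge as $X^\perp+\xi\chi$, where $\xi\sim N(0,\|\chi''\|^{-2})$ is independent of $X^\perp$ and has density $\phi$. Define
\[
\widetilde\pi_G(m)=\sum_{t\in G}F(t)\,\E\Big[\phi\big(m-X^\perp(t)\big)\,\mbf 1\{X^\perp\ge X^\perp(t)\chi\ \text{on the grid}\}\Big].
\]
This is $\pi_G(m)$ with the condition $X\ge m$ replaced by $X\ge m\chi$. Thus $\pi_G\le\widetilde\pi_G$ for $m\ge0$, and $\pi_G\ge\widetilde\pi_G$ for $m\le0$. The events in the sum are almost surely disjoint. So $\widetilde\pi_G$ is Lipschitz, uniformly in the grid and the end values, and
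\begin{equation}\label{eq:dens}
\pi_G(0)=\widetilde\pi_G(0)\le\|\chi''\| .
\end{equation}
In particular,
\[
\frac1\epsilon\int_0^\epsilon\pi_G-C\epsilon\ \le\ \pi_G(0)\ \le\ \frac1\epsilon\int_{-\epsilon}^0\pi_G+C\epsilon .
\]
The minimum over the grid and its location converge almost surely. Hence $\pi_G(0)$ converges to the corresponding density given by \eqref{eq:split}, provided that $m=0$ is a Lebesgue point of that density. By translation invariance this holds for almost all end values.

Dominated convergence in \eqref{eq:sum}, together with \eqref{eq:pair}, shows that the weights $\gamma(A)$ converge vaguely on $\{1<t_1<\cdots<t_k<T\}$ to
\begin{equation}\label{eq:gamma}
a(t_1)\,(T-t_k)^{-1/4}\prod_{j=2}^k(2\pi)^{-1/2}\ell_j^{-5/2}\,d\mbf t,\qquad a(t)=C\,\E\,h_{t-1}(Z_1^*).
\end{equation}
By Step 1, we may pass to the limit in \eqref{eq:face}. For $k=1$, the location of the knot then has distribution proportional to $t^{5/2}a(t)(T-t)^{-1/4}\,dt/t$. The stationary Gaussian process $e^{-3x/2}X(e^x)$ is reversible, so this distribution is invariant under $t\mapsto T/t$. Since $T$ is arbitrary, $t^{5/2}a(t)(1-1/t)^{1/4}$ is almost everywhere constant. This proves part (a).

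\medskip\noindent
{\bf Step 4: Knots at the ends.} By Step 1, a knot at $T$ is the limit of a single grid knot near $T$. Let $t$ be the last interior knot. Working locally in $t$, condition also on $Z_{T'}$, where $T-T'$ and $T'-t$ are both of order $T-t$. The argument for \eqref{eq:dens} applies to the process after time $T'$, with $\chi=1$ near $T$. It bounds the sum over the grid knot near $T$ by $C(T-t)^{-3/2}$. Applying \eqref{eq:gamma} up to time $T'$, we see that its factor $(T-t)^{-1/4}$ is replaced by at most
\[
C(T-t)^{-7/4}\le CT^{3/4}(T-t)^{-5/2}.
\]

For a knot at $1$, let $t$ be the first interior knot. Condition on $Z_c$, where $c\le2$ and $c-1$ is about $\frac12\min(1,t-1)$. Apply \eqref{eq:dens} to the bridge on $[0,c]$, and apply the rescaled form of \eqref{eq:gamma} from time $c$ onwards. The factor $a(t)$ is replaced by at most
\[
Ct^{-5/2}(1-1/t)^{-7/4}\le C(t-1)^{-5/2}.
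\]
By the Markov property, both bounds can be applied together. This proves part (b).

If there is no interior knot and $T>4$, use the same bounds with $c=2$ and $T'=T/2$. The integral over $\mbf b$ in \eqref{eq:face} is at most $C(\det K_A)^{1/2}\le C\prod_{t\in A}t^{3/2}$. So the probability in part (c) is at most $C\Pr(X\le0\text{ on }[2,T/2])$. By association, this is at most $C\Pr(X\le1\text{ on }[0,T/2])$. The last probability is of order $T^{-1/4}$ (Goldman, 1971; Sinai, 1992).

\subsection{Proof of Theorem \ref{thm:heun}}\label{app:heun}

Fix $s>0$ and put $d=2s-1>-1$.

\medskip\noindent
{\bf Step 1: The transfer operator.} Write $f=\sum_jb_j(t_j-\cdot)_+$. For fixed $\mbf t$, give $\mbf b>0$ the probability density proportional to $e^{-\|f\|^2/2}$, under which $\|f\|^2$ is $\chi^2_k$. The variable $y=b_k\|(t_k-\cdot)_+\|=b_kt_k^{3/2}/\sqrt3$ is at most $\|f\|$. Translating $b_k$ and using Jensen's inequality gives $\Pr(y\ge k^{-1/2})\ge e^{-3/2}$. Hence replacing $t_k^{-s}$ by $b_k^{2s/3}$ in \eqref{eq:J} changes $J_k$ by at most a polynomial factor in $k$. Denote the new integral by $\widetilde J_k$.

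Expressing $f$ by its values at $t_0,\ldots,t_{k-1}$ is a triangular change of basis with determinant $\prod\ell_j$. In the new basis, a segment of length $\ell$ contributes $\ell/3$ to two diagonal entries of the Gram matrix and $\ell/6$ to the entries between them. Let $\Delta$ be the Gram determinant and $\Delta'$ the minor with the first node deleted. Adding a segment on the left sends $(\Delta,\Delta')$ to $(\ell\Delta/3+\ell^2\Delta'/12,\ \Delta+\ell\Delta'/3)$. Therefore
\[
\det K_{\mbf t}\prod_j\ell_j^{-5/2}=\big[\Omega(\ell_1)\cdots\Omega(\ell_k)\big]_{11},\qquad
\Omega(\ell)=\ell^{-1/2}\begin{pmatrix}\ell/3&\ell^2/12\\1&\ell/3\end{pmatrix}.
\]

Let $-c_j^3$ be the slope of $f$ on the $j$-th segment. Put $\zeta_j=f(t_{j-1})/c_j$ and $\xi_j=f(t_j)/c_j$, so that $\xi_k=0$. The constraints on $(\mbf t,\mbf b)$ become $0<\xi_j<\min(\zeta_j,\zeta_{j+1})$ for $j<k$, and
\[
\ell_j=\frac{\zeta_j-\xi_j}{c_j^2},\qquad\frac{c_{j+1}}{c_j}=\frac{\xi_j}{\zeta_{j+1}},\qquad\frac{\|f\|^2}2=\sum_j\frac{\zeta_j^3-\xi_j^3}6,
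\]
\[
d\mbf t\,d\mbf b=3\,dc_1\,d\zeta_1\prod_{j<k}\frac{3c_j\,d\xi_j\,d\zeta_{j+1}}{\zeta_{j+1}} .
\]
Also $\Omega(\ell/c^2)=c^{-1}\,\mathrm{diag}(1,c^2)\,\Omega(\ell)\,\mathrm{diag}(1,c^{-2})$. Together with $b_k^{2s/3}=c_k^{2s}$, the scalar powers of the $c_j$ multiply to $c_k^{\,d}=c_1^{\,d}\prod_{j<k}(\xi_j/\zeta_{j+1})^d$. The condition $t_1\ge1$ is $c_1^2\le\zeta_1-\xi_1$. Integrating over $c_1$ and the $\zeta_j$ gives, for $k\ge2$,
\[
\widetilde J_k=\int\boldsymbol\psi(\xi_1)^T\,\mca T(\xi_1,\xi_2)\cdots\mca T(\xi_{k-1},0)\binom10\,d\xi_1\cdots d\xi_{k-1}.
\]
Here $\boldsymbol\psi(\xi)^T=C\int_\xi^\infty e^{-\zeta^3/6}(\zeta-\xi)^s\,(1,0)\,\Omega(\zeta-\xi)\,d\zeta$ is positive and bounded, and
\[
\mca T(\xi,\xi')=\frac3{\sqrt{2\pi}}\int_{\max(\xi,\xi')}^\infty e^{(\xi^3-\zeta^3)/6}
\begin{pmatrix}(\xi/\zeta)^d&0\\0&(\xi/\zeta)^{d+2}\end{pmatrix}\Omega(\zeta-\xi')\,\frac{d\zeta}\zeta .
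\]
The integral $J_1$ is a multiple of $\int_1^\infty t^{-s-1}dt$.

Every entry of $\mca T(\xi,\xi')$ is positive and at most $u(\xi)=C\min(\xi^{-\alpha},\xi^{-3/2})$, where $\alpha=\max(1/2,-d)<1$. For $\xi\le1$ this uses $\int_\xi^\infty(\zeta-\xi)^{-1/2}d\zeta/\zeta=\pi\xi^{-1/2}$. For $\xi\ge1$ it uses $\zeta^3-\xi^3\ge3\xi^2(\zeta-\xi)$. Since $u$ is integrable, $\mca T$ is a Hilbert--Schmidt operator on $L^2(d\xi/u;\mathbb R^2)$.

By Jentzsch's theorem (Schaefer, 1974, Section V.6), such an operator with a strictly positive kernel has a positive simple eigenvalue that exceeds all the others in modulus, with positive left and right eigenfunctions. Hence $J_k^{1/k}$ converges to this eigenvalue $\rho$. The components of the right eigenfunction $(\varphi_1,\varphi_2)$ are continuous and bounded by $Cu$.

\medskip\noindent
{\bf Step 2: Series expansion.} Define
\[
I^a\varphi(\xi)=\frac1{\Gamma(a)}\int_0^\xi(\xi-\xi')^{a-1}\varphi(\xi')\,d\xi',\qquad
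\mca D_a=\frac13\Big(a-\xi\frac{\partial}{\partial\xi}+\frac{\xi^3}2\Big),\qquad\kappa=\frac1{\sqrt2\,\rho}.
\]
Differentiating the eigenvalue equation gives
\begin{equation}\label{eq:sys}
\mca D_d\varphi_1=\kappa\big(\tfrac16I^{3/2}\varphi_1+\tfrac1{16}I^{5/2}\varphi_2\big),\qquad
\mca D_{d+2}\varphi_2=\kappa\big(I^{1/2}\varphi_1+\tfrac16I^{3/2}\varphi_2\big).
\end{equation}
In particular, $\varphi_1'$ and $\varphi_2'$ grow at most polynomially at infinity.

Write $[a]=\xi^a/\Gamma(a+1)$ and $m_j=d+3j/2$. We abbreviate $m_j$ to $m$ in an equation with index $j$. The series
\begin{equation}\label{eq:series}
\varphi_1=\sum_{j\ge0}p_j[m_j],\qquad\varphi_2=\sum_{j\ge1}q_j[m_j-1]
\end{equation}
solve \eqref{eq:sys} when $E_j=F_j=0$ for all $j$, where
\begin{align*}
E_j&=-\tfrac j2\,p_j+\tfrac16m(m-1)(m-2)\,p_{j-2}-\kappa\big(\tfrac16p_{j-1}+\tfrac1{16}q_{j-1}\big),\\
F_j&=(1-\tfrac j2)\,q_j+\tfrac16(m-1)(m-2)(m-3)\,q_{j-2}-\kappa\big(p_{j-1}+\tfrac16q_{j-1}\big).
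\end{align*}
Coefficients outside the ranges in \eqref{eq:series} are zero. We get $p_1=-\kappa p_0/3$ and $q_1=2\kappa p_0$, so that $F_2=0$ holds automatically. Thus $p_0$ and $q_2$ are free. The recurrences give $|p_j|+|q_j|\le C^{j+1}j!$, so the series converge for all $\xi>0$.

These series exhaust the solutions that are $O(\xi^{-\alpha})$ at zero. Indeed, if a solution is $O(\xi^a)$ with $a>-1$, then the right sides of \eqref{eq:sys} are $O(\xi^{a+1/2})$. Solving the two first order equations gives
\[
\varphi_1=A_1\xi^de^{\xi^3/6}+O(\xi^{a+1/4}),\qquad\varphi_2=A_2\xi^{d+2}e^{\xi^3/6}+O(\xi^{a+1/4}),
\]
with constants $A_1,A_2$. The order $a$ can therefore be raised indefinitely, at the cost of one linear condition on passing $d$ and one on passing $d+2$. Once $a>d+2$, integration from zero shows that $\sup_{\xi<\epsilon}\xi^{-a}(|\varphi_1|+|\varphi_2|)$ is at most $C\epsilon^{1/2}$ times itself. Such a solution vanishes near zero, and then everywhere by Gronwall's inequality. So the solution space has dimension two, and the eigenfunction has the form \eqref{eq:series}.

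\medskip\noindent
{\bf Step 3: An additional relation.} Define
\[
R_j=R_j(p,q)=q_j-\tfrac12(m-2)(m-3)\,q_{j-2}+(m-2)\,p_{j-2}+\kappa\big(\tfrac12q_{j-1}-2p_{j-1}\big).
\]
For arbitrary sequences $p$ and $q$, we have the identity
\begin{equation}\label{eq:key}
(1-\tfrac j2)\,R_j+\tfrac16(m-2)(m-3)(m-4)\,R_{j-2}+\tfrac\kappa{12}R_{j-1}=R_j(E,F).
\end{equation}
To verify it, put $n=m-3$ and $a=1-j/2$. Each side then equals
\begin{align*}
&aq_j+n(n+1)\big(\tfrac{n-1}6-\tfrac a2\big)q_{j-2}+a(n+1)p_{j-2}
+\tfrac16(n^3-n)(n-2)\big(p_{j-4}-\tfrac{n-3}2q_{j-4}\big)\\
&\quad+\kappa\Big\{\big(\tfrac a2+\tfrac1{12}\big)q_{j-1}-2ap_{j-1}
+\big(\tfrac{n^3}{12}-\tfrac{n^2}{24}-\tfrac1{32}\big)q_{j-3}
-\big(\tfrac{n^3}3-\tfrac{5n}{12}+\tfrac1{24}\big)p_{j-3}\Big\}\\
&\quad+\kappa^2\big(\tfrac1{24}q_{j-2}-\tfrac16p_{j-2}\big).
\end{align*}

For the eigenfunction, the right side of \eqref{eq:key} vanishes, and $R_0=R_1=0$. Consider
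\[
R=\sum_{j\ge2}R_j[m_j-2]=\varphi_2'-\tfrac12\xi^2\varphi_2+\xi\varphi_1+\kappa\big(\tfrac12I^{1/2}\varphi_2-2(I^{1/2}\varphi_1)'\big).
\]
The series shows that $R$ is bounded near zero, and the last expression shows that it has polynomial growth. By \eqref{eq:key}, $\mca D_{d+1}R=-(\kappa/12)I^{3/2}R$. Polynomial growth excludes the homogeneous solution $\xi^{d+1}e^{\xi^3/6}$, so
\[
R(\xi)=-\frac\kappa4\int_\xi^\infty e^{(\xi^3-\zeta^3)/6}\,(\xi/\zeta)^{d+1}\,I^{3/2}R(\zeta)\,\frac{d\zeta}\zeta .
\]
At infinity, this equation improves a bound $O(\xi^a)$, $a>-1$, to $O(\xi^{a-3/2})$. Hence $R$ is integrable. Since $\xi/\zeta\le1$, comparison with the upper left entry of $\mca T$ gives $\mca T_{11}|R|\ge2\rho|R|$. In particular $|R|\le Cu$. If $R$ were nonzero, the spectral radius of $\mca T$ would be at least $2\rho$. Thus $R_j=0$ for all $j$.

It follows that $p_0\ne0$. Otherwise $R_2=0$ would give $q_2=0$, and the eigenfunction would vanish.

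\medskip\noindent
{\bf Step 4: The Heun equation.} Put $v_j=(4m_j+10)p_j-m_jq_j$, so that $v_0\ne0$. Expanding $(4m+10)E_j-mF_j+mR_j=0$ gives
\[
-\tfrac j2\,v_j+\tfrac16m(m^2-4)\,v_{j-2}-\tfrac{5\kappa}{12}\,v_{j-1}=0 .
\]
With $\beta=4s/3$ we have $m_j=\frac32(j+\beta-\frac23)$. Set $v_j=(9/8)^{j/2}\,\Gamma(j+\beta+\frac43)\,r_j$. Then
\[
j\big(j+\beta+\tfrac13\big)\,r_j=(j+\beta-2)\big(j+\beta+\tfrac23\big)\,r_{j-2}-\nu\,r_{j-1},\qquad\nu=\frac{5\sqrt2\,\kappa}9=\frac5{9\rho}.
\]
This says that $r(x)=\sum r_jx^j$ is the Frobenius solution of \eqref{eq:heun} at zero. In particular, the series converges absolutely for $|x|<1$.

It remains to examine $x=1$. Define the entire function $H(y)=\sum_jv_jy^j/\Gamma(m_j+1)$. Since
\[
\xi^dH(\xi^{3/2})=4\xi\varphi_1'+10\varphi_1-\xi\varphi_2 ,
\]
the function $H$ has polynomial growth on $[0,\infty)$. The duplication and triplication formulas give
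\[
\frac{(8/9)^{j/2}\,\Gamma(m_j+1)}{\Gamma(j+\beta+\frac43)}
=C\,6^{j/2}\,\frac{\Gamma(\frac{j+\beta}2)\,\Gamma(\frac{j+\beta}2+\frac13)}{\Gamma(\frac{j+\beta}2+\frac76)}=C'\,\E\,Y^j,
\]
where $Y>0$, and $Y^2/6$ is the product of independent $\mathrm{Gamma}(\beta/2)$ and $\mathrm{Beta}(\beta/2+1/3,\,5/6)$ variables. Therefore $r(x)=C'\,\E H(xY)$ for $0\le x<1$, and $r$ is bounded on this interval. The exponents of \eqref{eq:heun} at $x=1$ are $0$ and $-(\beta+1/3)/2$. A bounded solution is thus analytic there.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{enumerate}[label=(\alph*)]
\item By scale invariance, the marginal of $t_1$ under $t_k^{-s}Q_k$ has density $sJ_k(s)\,t_1^{-s-1}$. Also $\int_t^\infty T^{-s-3/4}(T-t)^{-1/4}dT=Ct^{-s}$. Theorem~\ref{thm:law} therefore shows that, for $s>0$,
\[
\int_1^\infty T^{-s-3/4}\,\E\,z^{N(T)}\,dT<\infty\quad\Longleftrightarrow\quad\sum_kz^kJ_k(s)<\infty .
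\]
Combining this with Theorems~\ref{thm:local} and~\ref{thm:heun}, we obtain
\begin{equation}\label{eq:crit}
z\rho(s)<1\ \Longrightarrow\ \Lambda(\eta)\le s-\tfrac14,\qquad\quad
z\rho(s)>1\ \Longrightarrow\ \Lambda(\eta)\ge s-\tfrac14 .
\end{equation}
By \eqref{eq:J} and H\"older's inequality, $\rho$ is nonincreasing and log-convex, and hence continuous. Taking $z=1$, where $\Lambda=0$, gives $\rho(1/4)=1$. Since $\Lambda$ is finite for all $z$, we have $\rho(s)\to0$ as $s\to\infty$. Log-convexity then makes $\rho$ strictly decreasing.

Let $\widetilde\nu(\beta)=5/\{9\rho(3\beta/4)\}$, and let $r_\beta$ be the solution from Theorem~\ref{thm:heun} with $r_\beta(0)=1$. Near each endpoint, it is a nonzero multiple of the Frobenius solution with exponent zero. So it does not vanish at the endpoints, and it depends continuously on $\beta$ in $C^1[0,1]$. Its interior zeros are simple, and their number is therefore independent of $\beta$.

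At $\beta=1/3$ we have $\widetilde\nu=5/9$, and substitution shows that $r_{1/3}(x)=(1+x)^{-1/3}$. Hence $r_\beta>0$ for every $\beta$. For $r\in C^1[0,1]$, integration by parts now gives
\[
\int_0^1\big\{x(1-x^2)r'^2+\big(\beta(\beta+\tfrac83)x-\widetilde\nu\big)r^2\big\}\,\omega_\beta
=\int_0^1x(1-x^2)\,r_\beta^2\,\{(r/r_\beta)'\}^2\,\omega_\beta .
\]
Thus $\widetilde\nu$ is the infimum $\nu$ in \eqref{eq:nu}. The test function $r=1$ shows that $\nu(\beta)\to0$ as $\beta\downarrow0$. So $\nu$ is an increasing bijection of $(0,\infty)$.

The equation $z\rho(s)=1$ is the same as $\nu(\beta)=5z/9$. By \eqref{eq:crit}, $\Lambda(\eta)=(3\beta(z)-1)/4$, and Theorem~\ref{thm:local} gives the assertion.

\item Multiply equation \eqref{eq:heun} for $r_{\beta'}$ by $r_\beta\,\omega_\beta$, integrate, and use the symmetry of the operator at $\beta$. Dividing by $\beta'-\beta$ and letting $\beta'\to\beta$ shows that $\nu$ is differentiable, with
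\[
\nu'(\beta)\int_0^1r_\beta^2\,\omega_\beta=\int_0^1\big\{(2\beta+\tfrac83)\,x\,r_\beta^2-(1-2x^2)\,r_\beta r_\beta'\big\}\,\omega_\beta .
\]
This derivative is positive, because $\log\nu$ is concave and strictly increasing.

At $\beta=1/3$, the weight $r_\beta^2\omega_\beta$ equals $x^{2/3}(1-x)^{1/3}(1+x)^{-1/3}$. Denote averages under this weight by $\langle\cdot\rangle$, so that $\vartheta=\langle1/(1+x)\rangle$. Integrating the derivative of $x^{5/3}(1-x)^{4/3}(1+x)^{-1/3}$ gives $\frac83\langle x\rangle=1+\frac23\vartheta$. Therefore
\[
\nu'(\tfrac13)=\Big\langle\frac{10x}3+\frac{1-2x^2}{3(1+x)}\Big\rangle=\frac23+\frac83\langle x\rangle-\frac\vartheta3=\frac{5+\vartheta}3 .
\]
The limit in part (a) thus has derivative $\frac32\cdot\frac59\big/\nu'(\frac13)=c_*$ at $z=1$. The functions $\log\E z^{N_L}/\log L$ are convex in $\log z$, so their derivatives at $z=1$ converge to $c_*$. This is the statement about $\E N_L$. Convergence in probability follows from Chernoff's bound with $z$ close to one, on either side.
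\end{enumerate}

\section*{Bibliography}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3.
\item Aurzada, F., Dereich, S., and Lifshits, M. (2014). Persistence probabilities for a bridge of an integrated simple random walk. \emph{Probability and Mathematical Statistics}, 34.
\item Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Annals of Statistics}, 46.
\item Caravenna, F. and Deuschel, J.-D. (2008). Pinning and wetting transition for (1+1)-dimensional fields with Laplacian interaction. \emph{Annals of Probability}, 36.
\item Chaumont, L. (2013). On the law of the supremum of L\'evy processes. \emph{Annals of Probability}, 41.
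\item Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280.
\item Chen, Y. and Wellner, J. A. (2016). On convex least squares estimation when the truth is linear. \emph{Electronic Journal of Statistics}, 10.
\item Denisov, D. and Wachtel, V. (2015). Exit times for integrated random walks. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 51.
\item Goldman, M. (1971). On the first passage of the integrated Wiener process. \emph{Annals of Mathematical Statistics}, 42.
\item Groeneboom, P., Jongbloed, G., and Wellner, J. A. (2001). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+\,t^4$. \emph{Annals of Statistics}, 29.
\item Guntuboyina, A. and Sen, B. (2015). Global risk bounds and adaptation in univariate convex regression. \emph{Probability Theory and Related Fields}, 163.
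\item Harchaoui, Z. and L\'evy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. \emph{Journal of the American Statistical Association}, 105.
\item Kim, S.-J., Koh, K., Boyd, S., and Gorinevsky, D. (2009). $\ell_1$ trend filtering. \emph{SIAM Review}, 51.
\item Majumdar, S. N., Rosso, A., and Zoia, A. (2010). Time to reach the maximum for a random acceleration process. \emph{Journal of Physics A}, 43.
\item McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete and Computational Geometry}, 51.
\item Mehrizi, R. V. and Chenouri, S. (2020). Detection of change points in piecewise polynomial signals using trend filtering. arXiv:2009.08573.
\item Meyer, M. C. (2003). A test for linear versus convex regression function using shape-restricted regression. \emph{Biometrika}, 90.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics}, 28.
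\item Pitt, L. D. (1982). Positively correlated normal variables are associated. \emph{Annals of Probability}, 10.
\item Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.
\item Rojas, C. R. and Wahlberg, B. (2015). How to monitor and mitigate stair-casing in $\ell_1$ trend filtering. \emph{Proceedings of IEEE ICASSP}. arXiv:1412.0607.
\item Schaefer, H. H. (1974). \emph{Banach Lattices and Positive Operators}. Springer.
\item Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. \emph{Theoretical and Mathematical Physics}, 90.
\item Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica}, 2.
\item Steidl, G., Didas, S., and Neumann, J. (2006). Splines in higher order TV regularization. \emph{International Journal of Computer Vision}, 70.
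\item Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. \emph{Annals of Statistics}, 42.
\end{list}

\end{document}
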